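# Sparsity Generically Identifies Shocks in Dynamic Factor Models, With or Without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second moments determine impulse responses only up to a frequency-dependent rotation, which combines a static rotation with a choice of non-invertible roots. We show that zeros at unknown locations can remove both ambiguities. A zero is an outcome that does not respond to a shock at any horizon. We consider $r$ orthonormal shocks and a common component whose spectral density is known and has rank $r$.

For generic geometrically decaying responses, the true model is a sparsest causal representation. Sparsity identifies a shock, up to a scalar all-pass filter, if and only if no other shock affects the same set of outcomes. For generic moving averages of order $s\ge r-1$, the true model is the unique sparsest one of that order if and only if these sets are distinct and each has at least two elements. Neither result restricts the roots, and $r-1$ zeros can suffice.

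Given a bound on the degree of non-invertibility, a rank condition and estimated Wold responses, singular value and eigenvalue decompositions recover the identified zeros and responses at the first-stage rate.

*JEL codes:* C32, C38. *Keywords:* identification, local factors, non-invertibility, sparsity.

## 1 Introduction

Freyaldenhoven (2023) shows that local factors, which affect only some outcomes, resolve the rotational indeterminacy of a static factor model even if one does not know which outcomes they affect. With estimated loadings, his $\ell_1$-criterion has a local minimum within $O_p(n^{-1/4})$ of a true loading vector, provided that the unaffected outcomes generate a margin of order $n^{3/4}$. The minima are located by a search from random starting points.

In macroeconomics, outcomes respond to shocks over many periods, and the indeterminacy is much larger. Impulse responses can be rotated by a different unitary matrix at each frequency. Applied work usually first assumes that the shocks are invertible, meaning recoverable from current and past outcomes, and then imposes restrictions at known positions. Invertibility can fail when agents receive news about the future.

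This paper shows that sparsity can replace both steps. A static rotation can place zeros wherever one likes, so that only an excess of zeros is informative. A rotation of sufficiently rich *causal* responses cannot create any new zero. We obtain three results.

First, suppose that responses decay geometrically and that the nonzero responses of each outcome satisfy no linear relation with polynomial coefficients. This holds almost surely if the coefficients are drawn independently from densities. Then every observationally equivalent causal model has its zeros among the true zeros, after relabeling. This gives necessary and sufficient conditions for identifying an individual factor up to a scalar filter, both for correlated factors and for orthonormal shocks (Theorem 1). If an outcome responds to all shocks but one, that single zero identifies the omitted shock.

Second, we treat moving averages of finite order $s\ge r-1$, where the first argument is unavailable. With as many outcomes as shocks, up to $2^{rs}$ root configurations fit the data, each with a continuum of rotations. For almost all coefficients, sparsity selects the true configuration and rotation among models of that order, under a necessary and sufficient condition on the pattern (Theorem 2).

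Third, under a finite rank condition and a bound on the degree of non-invertibility, identification reduces to linear algebra. The resulting estimator needs no search over rotations, roots or zero patterns. It inherits the rate and the asymptotic normality of the first stage (Theorem 3).

These results rest on exclusions that hold at all horizons and on responses that differ in shape across shocks. They therefore complement the static theory and do not contain it. We do not treat common components with more shocks than outcomes. Sections 2 and 3 give the setup and relate it to earlier work, Sections 4 and 5 state the results, and Appendix A contains the proofs.

## 2 Preliminaries

Let the outcomes be indexed by $i\in I$, where $I=\{1,\dots,n\}$ or $I=\mathbb N$. They follow

$$X_{it}=\chi_{it}+e_{it},\qquad \chi_{it}=\sum_{k=1}^r\lambda_{ik}(L)F_{kt},$$

where $L$ is the lag operator. Each $\lambda_{ik}(z)=\sum_{h\ge0}\lambda_{ik,h}z^h$ belongs to $\mathcal H$, the set of real power series with radius of convergence greater than one. Responses are thus causal and decay geometrically. The matrix $\Lambda(z)$ has rows $\lambda_{i\bullet}$ and columns $\lambda_{\bullet k}$. We assume that some $r\times r$ minor is not identically zero.

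Write $B^\dagger(z)=B(1/z)'$. For real coefficients and $|z|=1$, this is the conjugate transpose. The factors are stationary with spectral density proportional to $\Phi(z)$, a real rational matrix that is positive definite on the unit circle. They may be correlated at all leads and lags. If $\Phi=I_r$, we call the model *orthonormal* and the factors *shocks*.

We take as known

$$\Sigma=\Lambda\Phi\Lambda^\dagger .$$

In a structural moving average, $e_{it}=0$ and $\Sigma$ is observed. In a large panel, $\Sigma$ is identified under the conditions of Forni and Lippi (2001). A *representation* is any pair $(\tilde\Lambda,\tilde\Phi)$ with $r$ factors, the properties above and the same $\Sigma$.

Define the active set of factor $k$ and the support of outcome $i$ by

$$\mathcal A_k=\{i:\lambda_{ik}\not\equiv0\},\qquad \mathcal S_i=\{k:\lambda_{ik}\not\equiv0\}.$$

A representation is *sparsest* within a class if it minimizes the number of nonzero entries in every row. In each of our results such a representation exists. For finite $I$, the definition then amounts to minimizing the total number of nonzero entries.

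A real rational function $\beta$ is *all-pass* if $\beta\beta^\dagger=1$. Multiplying a column by an all-pass filter, such as a delay, changes neither $\Lambda\Lambda^\dagger$ nor the zeros. This ambiguity requires a normalization. We call a column *reduced* if its entries have no common root in $|z|<1$. Even if every column is reduced, $\Lambda(z)$ may lose rank inside the disc, which is the non-invertible case.

## 3 Intuition

### 3.1 A Stylized Example

Consider three outcomes and three shocks, with

$$\Lambda(z)=\begin{bmatrix}\lambda_{11}&\lambda_{12}&\lambda_{13}\\ \lambda_{21}&0&\lambda_{23}\\ \lambda_{31}&\lambda_{32}&0\end{bmatrix}.\tag{1}$$

If the entries were constants, this pattern would be uninformative, since a rotation can always produce three zeros.

To see what changes with dynamics, try to create a zero in a row $(\lambda_1,\lambda_2)$. At each frequency, this is achieved by the unitary matrix

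$$\frac1c\begin{bmatrix}\lambda_2&\lambda_1^\dagger\\-\lambda_1&\lambda_2^\dagger\end{bmatrix},\qquad cc^\dagger=\lambda_1\lambda_1^\dagger+\lambda_2\lambda_2^\dagger .$$

Its second column involves leads, so the rotated model is in general not causal. We show that a rotation connecting two causal models must be a rational function of $z$. It can therefore create the zero only if $\lambda_1/\lambda_2$ is rational. For polynomial responses the ratio is rational, and we instead show that sparsity cannot be improved without raising the lag order.

In (1), the active sets are distinct and each has at least two elements. All three shocks are thus generically identified if the responses have infinite order, or finite order $s\ge2$. We need to know neither where the zeros are nor where the roots of $\det\Lambda$ lie.

### 3.2 Connection to Existing Identification Schemes

Lippi and Reichlin (1994) describe non-invertible representations through Blaschke matrices. These representations have been distinguished by non-Gaussianity (Gouriéroux, Monfort and Renne 2020), prior information (Plagborg-Møller 2019) and theoretical restrictions on the roots (Mertens and Ravn 2010). Plagborg-Møller and Wolf (2022) use external instruments without assuming invertibility.

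Closer to us, Forni, Gambetti, Lippi and Sala (2017) and Chahrour and Jurado (2022) use dynamic rotations together with exclusion restrictions at known positions. A triangular scheme applied frequency by frequency uses $r(r-1)/2$ zero response functions. Here $r-1$ can suffice, at unknown positions.

In large panels invertibility is generic (Forni, Giannone, Lippi and Reichlin 2009), but the static rotation remains. Hallin and Liška (2011) separate local from global dynamic factors when the blocks of outcomes are known.

Static identification from unknown zeros is studied by Abrahamsen and Rigollet (2018) and Ng, Zheng, Dong and Zhang (2023). Cui, Chen, Ouyang and Xu (2026) obtain oracle inference after a sparse static rotation.

Two ingredients below have direct antecedents. Hou, Li and Zhang (2017) recover sparse modes of a covariance matrix by joint diagonalization, assuming that the modes are linearly independent on each of a given set of patches. With one outcome's responses as a patch, this is the case of our argument in which the rotation is constant. The use of null vectors of Toeplitz matrices comes from blind channel identification (Xu, Liu, Tong and Kailath 1995). What we add is the treatment of frequency-dependent rotations, and hence of non-invertibility.

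## 4 Identification

### 4.1 Responses of Infinite Order

**Assumption 1.** For each $i$, if real polynomials $p_k$ satisfy $\sum_{k\in\mathcal S_i}\lambda_{ik}p_k\equiv0$, then all of them are zero.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) The columns of any representation can be relabeled so that $\mathcal A_k\subseteq\tilde{\mathcal A}_k$ for all $k$. Hence $\Lambda$ is sparsest, and all sparsest representations have the same active sets.*

*(b) Every sparsest representation contains $\lambda_{\bullet k}$ as a column, up to a scalar rational filter, if and only if there is no $l\ne k$ with $\mathcal A_l\subseteq\mathcal A_k$.*

*(c) Let $\Phi=I_r$. Every sparsest orthonormal representation contains $\lambda_{\bullet k}$, up to a scalar all-pass filter, if and only if there is no $l\neq k$ with $\mathcal A_l=\mathcal A_k$. If both columns are reduced, the filter is $\pm1$.*

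An all-pass filter leaves $\lambda_{\bullet k}\lambda_{\bullet k}^\dagger$ unchanged. Part (c) therefore identifies the shock's contribution to the spectrum at every frequency, without any normalization.

The proof also shows what one zero achieves. Suppose outcome $i$ responds to every factor except $k$. In *any* representation with a zero in row $i$, the column containing that zero is $\lambda_{\bullet k}$ up to a scalar filter.

Active sets can be distinct only if at least $r-1$ columns contain a zero. Placing one zero in each of $r-1$ columns, in different rows, attains this bound.

### 4.2 Further Discussion of Assumption 1

Assumption 1 holds, for example, for Poisson lags $\lambda_{ik}(z)=c_{ik}\exp(\alpha_{ik}z)$ with distinct $\alpha_{ik}$ within each row. It is preserved if each entry is multiplied by its own nonzero ARMA filter. It is also both necessary for Theorem 1(a) and generic.

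**Proposition 1.** *(a) If Assumption 1 fails for row $i$, some representation has fewer nonzero entries in row $i$. It can be taken orthonormal if $\Phi=I_r$.*

*(b) Fix a pattern. Suppose the coefficients of its nonzero entries are independent, have Lebesgue densities, and define elements of $\mathcal H$ almost surely. Then, almost surely, Assumption 1 holds and every column with $|\mathcal A_k|\ge2$ is reduced.*

Assumption 1 fails if a row contains two nonzero rational entries. For such models we must restrict the competing representations. We do so next through the lag order, and in Section 5 through the degree of non-invertibility.

### 4.3 Responses of Finite Order

Let $I$ be finite and $\Phi=I_r$. An *MA($s$) representation* is an orthonormal representation whose entries are polynomials of degree at most $s$.

**Theorem 2.** *Let $n\ge r\ge2$ and $s\ge r-1$. Fix a pattern that admits a matrix of rank $r$. For Lebesgue almost every MA($s$) matrix $\Lambda$ with this pattern:*

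*(a) $\Lambda$ is a sparsest MA($s$) representation.*

*(b) It is the only one, up to the order and signs of its columns, if and only if the active sets are distinct and each has at least two elements.*

No restriction is placed on the roots of $\Lambda$ or of its competitors. The bound on $s$ cannot be lowered in general. If $s<r-1$, the entries of a full row are linearly dependent, and a constant rotation creates a zero in that row.

The proof tracks the dimension of the linear span of each row's entries. Static rotations preserve these dimensions. We show that moving roots generically lowers none of them and, under the condition in (b), raises at least one.

## 5 Algorithmic Implementation

Let $\Phi=I_r$. Let $C(z)$ be the Wold factor, an orthonormal representation with rank $r$ at every $|z|<1$ (Rozanov 1967; Lippi and Reichlin 1994). Denote its rows by $C_i(z)=\sum_hC_{ih}z^h$.

By Lemma 1, every orthonormal representation equals $C\Theta$, where $\Theta$ is rational and unitary on the circle. Since $C$ has full rank in the open disc, $\Theta$ has no poles in the closed disc. The representation has *degree of non-invertibility at most $d$* if $\Theta=N/a$, where the matrix $N$ and the scalar $a$ are real polynomials of degree at most $d$ and $a$ has no root in the closed disc. Invertible models have $d=0$, and each root inside the disc adds at most one.

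From now on, $\Theta$, $N$, $a$ and $d$ refer to the true model. Choose integers $D$ and $H$. Let $\mathcal T_i$ be the $(H+1)\times r(D+1)$ Toeplitz matrix that maps a polynomial vector $p$ of degree at most $D$ to the first $H+1$ coefficients of $C_ip$.

**Assumption 2.** (a) $D\ge d$. (b) For each $i$, if polynomials $p_k$ of degree at most $D+d$ satisfy $\sum_{k\in\mathcal S_i}\lambda_{ik}p_k=O(z^{H+1})$, then all of them are zero. (c) The nonzero singular values of $\mathcal T_i$ are bounded away from zero uniformly in $i$.

For finite $I$, part (c) is automatic, and Assumption 1 implies part (b) for all large $H$. By the proof of Proposition 1(b), part (b) also holds for generic MA($s$) models if $s\ge(r-1)(D+d+1)$ and $H\ge r(D+d+1)-1$.

Let $V(z)=[I_r,zI_r,\dots,z^DI_r]$, and let $K_i$ be the orthogonal projector onto $\ker\mathcal T_i$. For $|z|=1$, let $\Pi_i(z)$ be the orthogonal projector onto the range of $V(z)K_iV^\dagger(z)$.

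**Proposition 2.** *Under Assumption 2(a)–(b),*

$$\Pi_i(z)=\Theta(z)\,\operatorname{diag}\big(\mathbf 1\{k\notin\mathcal S_i\}\big)_{k=1}^r\,\Theta^\dagger(z),\qquad |z|=1.\tag{2}$$

*Moreover, Theorem 1(a) and (c) hold among orthonormal representations with degree of non-invertibility at most $D$.*

The left side of (2) is computed from the reduced form. The right side shows that its eigenvectors are the columns of the unknown dynamic rotation. Given estimates $\hat C_{ih}$ for $i\le n$ and $h\le H$, and a threshold $\kappa>0$, we proceed in four steps.

1. Let $\hat K_i$ project onto the right singular vectors of $\hat{\mathcal T}_i$ with singular value below $\kappa$, including its null space. Let $\hat\Pi_i(z)$ project onto the eigenvectors of $V\hat K_iV^\dagger$ with eigenvalue above $\kappa$.

2. Start from $\hat W=0$. For $i=1,\dots,n$, replace $\hat W$ by $2\hat W+\hat\Pi_i$ if this increases the number of distinct eigenvalues at $z=1$, after rounding them to integers. Let $\hat P_k(z)$ be the eigenprojector for the $k$th largest eigenvalue of the final $\hat W(z)$. Set $\hat{\mathcal S}_i=\{k:\operatorname{tr}(\hat\Pi_i(1)\hat P_k(1))<1/2\}$.

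3. On real polynomial vectors $p$, consider the quadratic form
$$\frac1{2\pi}\int_0^{2\pi}\big\|(I_r-\hat P_k(e^{\mathrm i\omega}))\,p(e^{\mathrm i\omega})\big\|^2d\omega .$$
Find the lowest degree at which its smallest eigenvalue falls below $\kappa$. Let $\hat p_k$ be the corresponding unit eigenvector.

4. Let $\hat a_k$ be the real polynomial without roots in the closed disc that satisfies $\hat a_k\hat a_k^\dagger=\hat p_k^\dagger\hat p_k$ and $\hat a_k(0)>0$. Set $\hat\lambda_{ik}=\hat C_i\hat p_k/\hat a_k$.

If a step is not well defined, the output is arbitrary. We keep the model, $D$ and $H$ fixed as the sample size $T$ grows. If $I=\mathbb N$, we let $n=n_T\to\infty$.

**Assumption 3.** For some possibly random orthogonal matrices $O_T$ and some $\tau_T\to0$,

$$\max_{i\le n,\ h\le H}\|\hat C_{ih}O_T-C_{ih}\|=O_p(\tau_T).$$

This is a high-level condition on the reduced form. For systems with $n=r$, see Lütkepohl and Poskitt (1991) on estimation by long autoregressions.

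**Theorem 3.** *Suppose $\Phi=I_r$, the active sets are distinct, the columns of $\Lambda$ are reduced, and Assumptions 2 and 3 hold. Let $\kappa\to0$ and $\tau_T/\kappa\to0$. Then, up to the order and signs of the columns:*

*(a) $\Pr(\hat{\mathcal S}_i=\mathcal S_i\text{ for all }i\le n)\to1$.*

*(b) $\hat\lambda_{ik,h}-\lambda_{ik,h}=O_p(\tau_T)$ for each fixed $i$, $k$ and $h\le H$.*

*(c) If every finite collection of the $\sqrt T(\hat C_{ih}O_T-C_{ih})$ is jointly asymptotically normal with mean zero, then so is every finite collection of the $\sqrt T(\hat\lambda_{ik,h}-\lambda_{ik,h})$ with $h\le H$.*

The theorem is pointwise. Precision can be poor if the responses of an outcome are close to violating Assumption 2.

## 6 Conclusion

When responses are causal and differ enough in shape, a few zeros at unknown locations determine both the rotation and the non-invertible roots. Only second moments are needed. Two questions remain open here: inference that is robust to near failure of the rank condition, and identification with more shocks than outcomes.

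## A Mathematical Appendix

### A.1 Proofs

**Proof of Theorem 1.** By Lemma 1, $\tilde\Lambda=\Lambda Q$ for an invertible real rational matrix $Q$. If $\tilde\lambda_{il}\equiv0$, then $\sum_{k\in\mathcal S_i}\lambda_{ik}Q_{kl}\equiv0$. Clearing denominators and applying Assumption 1 gives

$$\tilde\lambda_{il}\equiv0\quad\Longrightarrow\quad Q_{kl}\equiv0\ \text{ for all }k\in\mathcal S_i.\tag{A.1}$$

**Part a).** This follows from Lemma 2(a).

**Part b).** Suppose $\mathcal A_k$ contains no other active set. By Lemma 2(b), column $k$ of $Q$ is then a multiple of the unit vector $e_k$ for every sparsest representation.

Conversely, suppose $\mathcal A_l\subseteq\mathcal A_k$ with $l\neq k$. Replace $\lambda_{\bullet k}$ by $\lambda_{\bullet k}+\lambda_{\bullet l}$ and transform $\Phi$ accordingly. The result is a sparsest representation. Because $\Lambda$ has rank $r$, none of its columns is a scalar filter times $\lambda_{\bullet k}$.

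**Part c).** Now $QQ^\dagger=I_r$. If $\mathcal A_k$ differs from all other active sets, Lemma 2(c) gives $Qe_k=\beta e_k$, and $\beta\beta^\dagger=1$. If instead $\mathcal A_l=\mathcal A_k$, rotating these two columns by $45$ degrees gives a sparsest orthonormal representation that does not contain $\lambda_{\bullet k}$.

Finally, if $\lambda_{\bullet k}$ and $\beta\lambda_{\bullet k}$ are both reduced, then $\beta$ has no zeros or poles in the open disc. It has none on the circle, and $\beta(1/z)=1/\beta(z)$ excludes them everywhere else. Hence $\beta=\pm1$. ∎

**Proof of Proposition 1. Part a).** Let $p\ne0$ be a real polynomial vector supported on $\mathcal S_i$ with $\lambda_{i\bullet}p\equiv0$. By the Fejér–Riesz theorem, $p^\dagger p=bb^\dagger$ for a real polynomial $b$. Then $\theta=p/b$ satisfies $\theta^\dagger\theta=1$.

Fix $k\in\mathcal S_i$, and put $v=e_k-\theta$ and $c=v^\dagger e_k$. Since $\lambda_{ik}\not\equiv0$, we have $v\not\equiv0$. Also $v^\dagger v=c+c^\dagger$, so $c\not\equiv0$. It follows that

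$$Q=I_r-vv^\dagger/c$$

satisfies $Q^\dagger Q=I_r$ and $Qe_k=\theta$. It differs from the identity only in the block $\mathcal S_i\times\mathcal S_i$.

Being unitary on the circle, $Q$ has no poles there. Multiply it by a real scalar Blaschke product that cancels its poles in the open disc. Then $(\Lambda Q,\ Q^\dagger\Phi Q)$ is a representation. Its row $i$ vanishes at $k$ and outside $\mathcal S_i$.

**Part b).** Fix $i$ and an integer $E\ge0$. Consider the linear map from polynomials $(p_k)_{k\in\mathcal S_i}$ of degree at most $E$ to the first $r(E+1)$ coefficients of $\sum_k\lambda_{ik}p_k$. It is injective when the $\lambda_{ik}$ are the monomials $1,z^{E+1},z^{2(E+1)},\dots$. One of its maximal minors is therefore a nonzero polynomial in finitely many coefficients, and is nonzero almost surely. Taking the countable union over $i$ and $E$ gives Assumption 1.

Next, take distinct $i,j\in\mathcal A_k$. The function $\lambda_{ik}$ has finitely many roots in the disc. Conditional on all other coefficients, only finitely many values of $\lambda_{jk,0}$ make $\lambda_{jk}$ vanish at one of them. ∎

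**Proof of Theorem 2.** We work over $\mathbb C$, keeping the definition $B^\dagger(z)=B(1/z)'$ without complex conjugation. Let $\mathcal P$ be the space of $n\times r$ complex polynomial matrices of degree at most $s$ that vanish outside the pattern. A *competitor* of $B\in\mathcal P$ is any $n\times r$ complex polynomial matrix $\tilde B$ of degree at most $s$ with $\tilde B\tilde B^\dagger=BB^\dagger$.

Let $\operatorname{rk}_i(B)$ be the dimension of the linear span of the entries in row $i$. It is unchanged by multiplication on the right by a constant invertible matrix. We claim that, for $B$ outside a proper algebraic subset of $\mathcal P$, every competitor satisfies:

(i) $\operatorname{rk}_i(\tilde B)\ge|\mathcal S_i|$ for all $i$.

(ii) If the active sets are distinct, each has at least two elements, and equality holds in (i) for all $i$, then $\tilde B=BO$ for a constant matrix $O$.

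By Chevalley's theorem, the set of $B$ for which the claim fails is constructible. It thus either lies in a proper algebraic subset or is dense. So it suffices to establish (i) and (ii) on some nonempty Euclidean open set.

*Step 1: Competitors near a base point.* Choose a matrix $M$ of rational numbers that is nonzero exactly on the pattern, and a set $R$ of $r$ rows with $M_R$ invertible. Let $g_1,\dots,g_r$ be monic polynomials of degree $s$ whose $rs$ roots are algebraically independent over $\mathbb Q$. Set

$$B^\circ=M\operatorname{diag}(g_1,\dots,g_r).$$

The matrix $B_R^\circ$ is regular in the sense of Lemma 3. For a subset $J$ of its roots, flip these roots one at a time in a fixed order. A root $\zeta$ of $g_k$ has null vector $e_k$, and its flip replaces the factor $z-\zeta$ of $g_k$ by $1-\zeta z$.

Simple roots and their null vectors depend analytically on the matrix. Hence, for $B$ in a small ball $U\subset\mathcal P$ around $B^\circ$, the matrix $B_R$ is regular and the same flips are well defined. Their product $Q_J(B)$ has denominator $\prod_{\zeta\in J}(z-\zeta(B))$ and a numerator that is analytic in $B$.

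By Lemma 3(b), any competitor of $B\in U$ satisfies $\tilde B_R=B_RQ_J(B)O$ for some $J$ and some constant $O$ with $OO'=I_r$. The identity $\tilde B\tilde B_R^\dagger=BB_R^\dagger$ then gives

$$\tilde B=BQ_J(B)O.\tag{A.2}$$

At the base point, $B^\circ Q_J(B^\circ)=M\operatorname{diag}(\tilde g_1,\dots,\tilde g_r)$. The $\tilde g_k$ again have algebraically independent roots. Since $r\le s+1$, they are linearly independent. Thus $\operatorname{rk}_i(BQ_J(B))\ge|\mathcal S_i|$ at $B^\circ$, and on all of $U$ after shrinking it. This proves (i) on $U$.

*Step 2: A perturbation.* Assume the conditions on the active sets in (ii), and fix $J\neq\emptyset$. Let $Z_J$ be the set of $B\in U$ for which $BQ_J(B)$ is a polynomial matrix with $\operatorname{rk}_i\le|\mathcal S_i|$ for all $i$. This is an analytic subset of $U$. If every such $Z_J$ is proper, then by (A.2) statement (ii) holds on the nonempty open complement of their union.

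Suppose, for a contradiction, that $Z_J=U$. Take $\zeta\in J$, a root of $g_m$, say. For $j\in\mathcal A_m$ and small $\epsilon\ne0$, consider

$$B_\epsilon=B^\circ+\epsilon\,\frac{g_m}{z-\zeta}\,e_je_m'\ \in U.$$

If $\mathcal A_m\cap R$ has only one element, choose $j\in\mathcal A_m\setminus R$. Then $Q_J(B_\epsilon)=Q_J(B^\circ)$ is diagonal, and entry $(j,m)$ of $B_\epsilon Q_J(B_\epsilon)$ has a pole at $\zeta$. This is a contradiction.

Otherwise choose $j\in\mathcal A_m\cap R$, and let $\gamma$ be the column of $M_R^{-1}$ corresponding to $j$. Column $m$ of $M_R$ has at least two nonzero entries, so $\gamma$ is not a multiple of $e_m$. Pick $k\ne m$ with $\gamma_k\ne0$. Then pick a row $i$ that belongs to exactly one of $\mathcal A_k$ and $\mathcal A_m$.

By Lemma 3(b), the order of the flips matters only through a constant factor, so we flip $\zeta$ last. All other roots are still roots of entire columns. Flipping those in $J$ gives a matrix $G$ with entries

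$$G_{bl}=M_{bl}h_l\quad(l\ne m),\qquad G_{bm}=\big(M_{bm}(z-\zeta)+\epsilon\mathbf 1\{b=j\}\big)h_m .$$

Here $h_m$ has degree $s-1$ and the other $h_l$ have degree $s$. They do not depend on $\epsilon$, and their roots together with $\zeta$ are algebraically independent.

The remaining root of $\det G_R$ is $\zeta_\epsilon=\zeta-\epsilon\gamma_m$. Its null vector is

$$v_m=\frac1{h_m(\zeta_\epsilon)},\qquad v_l=-\frac{\epsilon\gamma_l}{h_l(\zeta_\epsilon)}\quad(l\ne m),$$

and $v'v\neq0$ for small $\epsilon$. Let $\bar G$ be the result of flipping this root. Since $B_\epsilon\in Z_J$, the matrix $\bar G$ is polynomial and $\operatorname{rk}_i(\bar G)\le|\mathcal S_i|$.

*Step 3: The last flip raises the rank of row $i$.* We have $\bar Gx=Gx$ whenever $v'x=0$. Both $v_k$ and $v_m$ are nonzero, and one of $k,m$ lies outside $\mathcal S_i$. Such vectors $x$ can therefore take arbitrary values on $\mathcal S_i$. Hence the span of row $i$ of $\bar G$ contains every entry of row $i$ of $G$.

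Moreover,

$$\bar Gv=\Big(-\zeta_\epsilon+\frac{1-\zeta_\epsilon^2}{z-\zeta_\epsilon}\Big)Gv ,$$

so this span also contains $w_\epsilon=G_{i\bullet}v/(z-\zeta_\epsilon)$, which must be a polynomial. We show that $w_\epsilon$ and the $|\mathcal S_i|$ nonzero entries of $G_{i\bullet}$ are linearly independent for small $\epsilon$. This will be the desired contradiction. Note that $|\mathcal S_i|\le r-1\le s$.

If $m\in\mathcal S_i$, these polynomials converge as $\epsilon\to0$ to nonzero multiples of

$$h_m,\qquad (z-\zeta)h_m,\qquad h_l\quad(l\in\mathcal S_i\setminus\{m\}).$$

The first two are linearly independent. The others are at most $s-1$ generic polynomials in a space of dimension $s+1$. The limits are therefore linearly independent.

If $m\notin\mathcal S_i$, put $c_l=M_{il}\gamma_l$ for $l\in\mathcal S_i$, so that $c_k\ne0$. Since $w_\epsilon$ has no pole, $\sum_lc_l=0$. In particular $s\ge|\mathcal S_i|\ge2$. As $\epsilon\to0$,

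$$-\frac{w_\epsilon}{\epsilon}\ \longrightarrow\ w=\frac1{z-\zeta}\sum_{l\in\mathcal S_i}c_l\frac{h_l}{h_l(\zeta)} .$$

Linear independence of $w$ and $(h_l)_{l\in\mathcal S_i}$ is a Zariski-open condition on $\zeta$ and the $h_l$. It is defined over $\mathbb Q$ and is invariant to rescaling each $h_l$. By algebraic independence, it suffices to verify it in one instance.

Write $t=z-\zeta$. Take $h_k=1+t^s$, and let the other $h_l$ be distinct members of $\{1\}\cup\{1+t^u:1\le u\le s-2\}$. These polynomials are linearly independent and contain no term $t^{s-1}$. The coefficient of $t^{s-1}$ in $w$ is $c_k\ne0$. This gives the contradiction and proves the claim.

*Step 4: Real coefficients.* The real points of a proper algebraic subset of $\mathcal P$ form a null set. So (i) and (ii) hold for almost every real $\Lambda$. A row has at least $\operatorname{rk}_i$ nonzero entries, which proves part (a).

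Under the conditions in part (b), a sparsest $\tilde\Lambda$ attains equality in (i). Hence $\tilde\Lambda=\Lambda O$, and $O$ is real and orthogonal because $\Lambda$ has rank $r$. Applying (i) to $\Lambda$ itself shows that the nonzero entries of each row are linearly independent. Thus (A.1) holds with $Q=O$. By Lemma 2(c), $O$ is a signed permutation.

Conversely, two columns with the same active set can be rotated into each other without adding nonzero entries. If a column has a single nonzero entry $\lambda(z)$, that entry can be replaced by $z^s\lambda(1/z)$. For almost every $\Lambda$, each operation gives a different sparsest representation. ∎

**Proof of Proposition 2.** The functions $N^\sharp=z^dN^\dagger$ and $a^\sharp=z^da^\dagger$ are polynomials of degree at most $d$. Since $C=\Lambda\Theta^\dagger$,

$$a^\sharp\,C_ip=\lambda_{i\bullet}N^\sharp p .$$

If $p\in\ker\mathcal T_i$, the left side is $O(z^{H+1})$. The vector $N^\sharp p$ has degree at most $D+d$, so Assumption 2(b) forces its entries in $\mathcal S_i$ to vanish. Conversely, if these entries vanish, then $C_ip\equiv0$. Therefore

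$$\ker\mathcal T_i=\{p:\ \deg p\le D,\ (\Theta^\dagger p)_k\equiv0\text{ for all }k\in\mathcal S_i\}.\tag{A.3}$$

This space contains $Ne_k$ for each $k\notin\mathcal S_i$. For $|z|=1$, the matrix $\Theta(z)$ is unitary and $a(z)\ne0$. The values $p(z)$ for $p\in\ker\mathcal T_i$ thus span exactly the columns $\Theta(z)e_k$ with $k\notin\mathcal S_i$. This is (2).

Now let $\tilde\Lambda=C\tilde N/\tilde a$ have degree of non-invertibility at most $D$, and put $Q=\Theta^\dagger\tilde N/\tilde a$. If $\tilde\lambda_{il}\equiv0$, then $\tilde Ne_l\in\ker\mathcal T_i$, and (A.3) gives (A.1). The rest of the proof of Theorem 1(a) and (c) applies unchanged. ∎

**Proof of Theorem 3.** Rotating $\hat C$ by a constant orthogonal matrix does not affect the output, except for signs. We may therefore take $O_T=I_r$.

*The population algorithm.* By (2), at every stage of Step 2, $W(z)=\Theta(z)\Delta\Theta^\dagger(z)$ for a constant diagonal integer matrix $\Delta$. The binary digits of $\Delta_{kk}$ record which of the retained rows have a zero in column $k$.

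A row is retained exactly when it separates two shocks that were not yet separated. At most $r-1$ rows are retained. Because the active sets are distinct, all shocks are eventually separated, and for large $n$ the retained rows do not depend on $n$.

After relabeling, $P_k=\theta_k\theta_k^\dagger$ with $\theta_k=\Theta e_k$. The labels agree across frequencies because $\Delta$ is constant. Also $\operatorname{tr}(\Pi_iP_k)=\mathbf 1\{k\notin\mathcal S_i\}$.

Write $Ne_k=g\,p_k$, where $g$ is a scalar polynomial and $p_k$ has coprime entries and a coefficient vector of unit length. The quadratic form in Step 3 vanishes exactly on the polynomial multiples of $p_k$. It is therefore positive definite at degrees below $\deg p_k$, and has a one-dimensional kernel at degree $\deg p_k\le D$.

The function $p_k^\dagger p_k$ is strictly positive on the circle, so the factor $a_k$ in Step 4 exists. The column $\lambda_{\bullet k}=C\theta_k$ is reduced, and $\theta_k$ has unit length on the circle. Hence $g$ has no root in the closed disc. It follows that $a_kg/a$ is all-pass without zeros or poles in the closed disc, and so equals $\pm1$. We conclude that $\lambda_{ik}=\pm C_ip_k/a_k$.

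*Estimation error.* By Assumptions 2(c) and 3 and Weyl's inequality, the threshold selects the correct nullity of every $\mathcal T_i$ with probability tending to one. The perturbation bound for singular subspaces (Wedin 1972) then gives $\max_i\|\hat K_i-K_i\|=O_p(\tau_T)$.

By (A.3), $K_i$ takes at most $2^r$ values. Each matrix $VK_iV^\dagger$ is continuous and has constant rank on the circle. Its nonzero eigenvalues are thus bounded away from zero, uniformly in $i$ and $z$. Consequently

$$\max_{i\le n}\ \sup_{|z|=1}\|\hat\Pi_i(z)-\Pi_i(z)\|=O_p(\tau_T).$$

The population eigenvalues in Step 2 are integers, and at most $r-1$ rows are retained. With probability tending to one, all decisions in Steps 2 and 3 therefore agree with their population counterparts. This proves part (a).

On this event, the coefficients of $\hat p_k/\hat a_k$ are a fixed function of the $\hat C_{ih}$ for the retained rows. This function is continuously differentiable near the truth. Indeed, it is composed of spectral projectors for separated eigenvalues, integration over the circle, a simple eigenvector, and the spectral factorization of a strictly positive trigonometric polynomial. The last map is smooth because $\log\hat a_k$ is a linear function of $\log(\hat p_k^\dagger\hat p_k)$.

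Finally, $\hat\lambda_{ik,h}$ is a finite convolution of these coefficients with $\hat C_{i0},\dots,\hat C_{ih}$. Parts (b) and (c) follow from the delta method. ∎

### A.2 Auxiliary Lemmata

**Lemma 1.** *Any two representations satisfy $\tilde\Lambda=\Lambda Q$ and $Q\tilde\Phi Q^\dagger=\Phi$ for an invertible real rational matrix $Q$.*

*Proof.* Choose $r$ rows $R$ with $\det\Lambda_R\not\equiv0$. The corresponding block of $\Sigma$ is nonsingular, so $\det\tilde\Lambda_R\not\equiv0$. The matrix $Q=\Lambda_R^{-1}\tilde\Lambda_R$ is meromorphic on $|z|<1+\eta$ for some $\eta>0$. On the circle, apart from finitely many points,

$$Q=\Phi\,(Q^\dagger)^{-1}\,\tilde\Phi^{-1}.$$

The right side is meromorphic on $|z|>1/(1+\eta)$, including at infinity. Hence $Q$ extends to a meromorphic function on the Riemann sphere and is rational. It is real because $\Lambda$ and $\tilde\Lambda$ are. For any row $i$, the identity $\tilde\lambda_{i\bullet}\tilde\Phi\tilde\Lambda_R^\dagger=\lambda_{i\bullet}\Phi\Lambda_R^\dagger$ gives $\tilde\lambda_{i\bullet}=\lambda_{i\bullet}Q$. ∎

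**Lemma 2.** *Let $\tilde\Lambda=\Lambda Q$, where $Q$ is an invertible rational matrix satisfying (A.1). The columns of $\tilde\Lambda$ can be relabeled so that:*

*(a) $\mathcal A_k\subseteq\tilde{\mathcal A}_k$ for all $k$.*

*(b) If no row of $\tilde\Lambda$ has more nonzero entries than the same row of $\Lambda$, then $Q_{kl}\not\equiv0$ implies $\mathcal A_k\subseteq\mathcal A_l$.*

*(c) If in addition $QQ^\dagger=I_r$, then $Q_{kl}\not\equiv0$ implies $\mathcal A_k=\mathcal A_l$.*

*Proof.* By (A.1), $Q_{kl}\not\equiv0$ implies $\mathcal A_k\subseteq\tilde{\mathcal A}_l$. Some term in the expansion of $\det Q$ is nonzero, so we can relabel to make all $Q_{kk}$ nonzero. This gives (a). Under the hypothesis of (b), all inclusions in (a) are equalities, which gives (b).

The rational matrices whose $(k,l)$ entry vanishes unless $\mathcal A_k\subseteq\mathcal A_l$ form an algebra. By the Cayley–Hamilton theorem, it contains $Q^{-1}=Q^\dagger$. If $Q_{kl}\not\equiv0$, then $(Q^\dagger)_{lk}\not\equiv0$, so also $\mathcal A_l\subseteq\mathcal A_k$. ∎

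The last lemma records the classical root-flipping construction in the complex form used above. Call an $r\times r$ polynomial matrix $B$ of degree at most $s$ *regular* if $\det B$ has $rs$ distinct nonzero roots and no product of two of them, equal or not, is one.

**Lemma 3.** *Let $B$ be regular.*

*(a) If $B(\zeta)v=0$ and $v'v\ne0$, then the flip*

$$\bar B=B\Big(I_r+(\beta-1)\frac{vv'}{v'v}\Big),\qquad\beta(z)=\frac{1-\zeta z}{z-\zeta},$$

*is a regular polynomial matrix with $\bar B\bar B^\dagger=BB^\dagger$. Its roots are those of $B$, with $\zeta$ replaced by $1/\zeta$.*

*(b) Every $r\times r$ polynomial matrix $\tilde B$ of degree at most $s$ with $\tilde B\tilde B^\dagger=BB^\dagger$ is regular. Its roots are those of $B$, with some subset $J$ inverted. Two such matrices with the same $J$ differ by a constant right factor $O$ with $OO'=I_r$.*

*Proof.* For (a), $Bv$ is divisible by $z-\zeta$, so $\bar B$ is a polynomial matrix of degree at most $s$. The matrix $vv'/v'v$ is symmetric and idempotent, and $\beta\beta^\dagger=1$. Hence $\bar B\bar B^\dagger=BB^\dagger$ and $\det\bar B=\beta\det B$.

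For (b), the function $\det\tilde B(z)\det\tilde B(1/z)=\det B(z)\det B(1/z)$ has $2rs$ distinct nonzero roots. Since $\det\tilde B$ has degree at most $rs$, it has exactly one root from each pair $\{\zeta,1/\zeta\}$.

If $B_1$ and $B_2$ are two such matrices with the same roots, then

$$O=B_1^{-1}B_2=B_1^\dagger(B_2^\dagger)^{-1}.$$

The first expression has poles only at these roots. It has none at infinity, because the leading coefficient of $B_1$ is invertible. The second expression has no pole at these roots, by regularity. Hence $O$ is constant, and $OO'=OO^\dagger=I_r$. ∎

## References

Abrahamsen, N. and P. Rigollet (2018). Sparse Gaussian ICA. arXiv:1804.00408.

Chahrour, R. and K. Jurado (2022). Recoverability and expectations-driven fluctuations. *Review of Economic Studies* 89.

Cui, C., Y. Chen, J. Ouyang and G. Xu (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

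Forni, M., L. Gambetti, M. Lippi and L. Sala (2017). Noisy news in business cycles. *American Economic Journal: Macroeconomics* 9.

Forni, M., D. Giannone, M. Lippi and L. Reichlin (2009). Opening the black box: Structural factor models with large cross sections. *Econometric Theory* 25.

Forni, M. and M. Lippi (2001). The generalized dynamic factor model: Representation theory. *Econometric Theory* 17.

Freyaldenhoven, S. (2023). Identification through sparsity in factor models: The $\ell_1$-rotation criterion. Federal Reserve Bank of Philadelphia Working Paper 20-25, revised, with Online Appendix.

Gouriéroux, C., A. Monfort and J.-P. Renne (2020). Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies* 87.

Hallin, M. and R. Liška (2011). Dynamic factors in the presence of blocks. *Journal of Econometrics* 163.

Hou, T. Y., Q. Li and P. Zhang (2017). A sparse decomposition of low rank symmetric positive semidefinite matrices. *Multiscale Modeling and Simulation* 15.

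Lippi, M. and L. Reichlin (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *Journal of Econometrics* 63.

Lütkepohl, H. and D. S. Poskitt (1991). Estimating orthogonal impulse responses via vector autoregressive models. *Econometric Theory* 7.

Mertens, K. and M. O. Ravn (2010). Measuring the impact of fiscal policy in the face of anticipation: A structural VAR approach. *Economic Journal* 120.

Ng, I., Y. Zheng, X. Dong and K. Zhang (2023). On the identifiability of sparse ICA without assuming non-Gaussianity. *Advances in Neural Information Processing Systems* 36.

Plagborg-Møller, M. (2019). Bayesian inference on structural impulse response functions. *Quantitative Economics* 10.

Plagborg-Møller, M. and C. K. Wolf (2022). Instrumental variable identification of dynamic variance decompositions. *Journal of Political Economy* 130.

Rozanov, Y. A. (1967). *Stationary Random Processes*. Holden-Day.

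Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43.
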